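# Correlation Clustering and the Limits of Global Charging

Claude

*Autonomous unpublished manuscript*

## Abstract

Pivot algorithms for Correlation Clustering are analyzed by summing their cost over triangles. Cohen-Addad, Lee and Newman obtained the first ratio below 2 with a *global charging scheme*, which shows that in a Sherali-Adams solution other triangles can pay for the bad ones. Later improvements used increasingly strong schemes. We ask whether some system of charging rules, however strong, always comes close to the best constant.

We show that none does. Given a finite table stating how much each type of triangle can pay, it is undecidable to approximate, within any constant factor, the worst-case ratio between the number of bad triangles and the total payment. The same argument shows that linear inequalities between triangle densities of edge-colored complete graphs are undecidable, even with an arbitrary multiplicative gap. This brings the undecidability phenomenon of Hatami and Norine down to patterns on three vertices, which is best possible. We also show that the set of possible distributions of nontrivial triangles cannot be computed to a prescribed accuracy, for any relaxation between the standard LP and the convex hull of clusterings.

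## 1 Introduction

An instance of Correlation Clustering [BBC04] is a complete graph with a sign on each edge. We seek a partition of the vertices that minimizes the number of separated $+$edges plus the number of unseparated $-$edges. Its relaxations assign a distance $x_{uv}\in[0,1]$ to each edge, and a pivot algorithm rounds them by repeatedly forming a cluster around a random vertex.

In one iteration, both the expected cost and the expected LP value removed are sums over triangles. Comparing the sums term by term gives the ratios $2.5$ [ACN08] and $2.06$ [CMSY15]. For the correlated rounding of Cohen-Addad, Lee and Newman [CLN22], this comparison stops at 2. The obstacle is the *bad triangle*, which has two $+$edges with distances in $[5/12,7/12]$ and a $-$edge with distance above $11/12$. They reach $1.994+\varepsilon$ by proving that a Sherali-Adams solution with many bad triangles has many triangles of certain other types, which absorb the excess.

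Such counting arguments have since become a main tool. Cao et al. [CCL+24] search for them with a factor-revealing semidefinite program over distributions of triangle types. García-Soriano and Schohn [GS26] use sums of variances to obtain the ratio $1.3865+\varepsilon$. Azizeddin and Kipouridis [AK26] add further charges on their way to a ratio just below $4/3$.

The term-by-term comparison can be carried out mechanically. It is natural to hope that the best global charging can be found mechanically too, for instance by a converging hierarchy of factor-revealing programs. We show that this is impossible.

Following [CLN22], we regard pairs of vertices as *degenerate* triangles. A *table* $h$ splits $[0,1]$ into finitely many rational intervals and gives each triangle a rational value determined by the signs and intervals of its edges. We write $h(G,x)$ for the sum over all triangles, and $\mathsf{bad}(G,x)$ for the number of bad triangles. The counting step of [CLN22] gives $\mathsf{bad}\le\mathsf{cap}$ for one particular table of capacities $\mathsf{cap}$.

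**Theorem 1.1.** *Fix integers $r\ge3$ and $K\ge1$. From a Turing machine $M$ one can compute a nonnegative table $\mathsf{cap}$ with the following properties.*

- *If $M$ does not halt, then $\mathsf{bad}(G,x)\le\mathsf{cap}(G,x)$ for all $G$ and $x$.*
- *If $M$ halts, then $\mathsf{bad}(G,x)>K\cdot\mathsf{cap}(G,x)$ for some $G$ and some $r$-round Sherali-Adams solution $x$.*

Consider any sound method of charging whose proofs can be checked by an algorithm. Then there is a table for which $\mathsf{bad}\le\mathsf{cap}$ always holds, but the method cannot even prove $\mathsf{bad}\le K\cdot\mathsf{cap}$. Otherwise we could enumerate the non-halting machines.

The factor-revealing approach meets a similar limit for stronger relaxations. Call an edge *far* if it is a $-$edge of distance 1. A triangle is *trivial* if it has at least two far edges or consists of a single far edge. The usual pivot algorithms incur no cost and remove no LP value on trivial triangles, so the distribution that matters is that of the nontrivial ones.

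**Theorem 1.2.** *Fix any relaxation between the standard LP and the convex hull of clusterings. No algorithm, given $\varepsilon>0$ and a table $h$ vanishing on trivial triangles, computes*
$$\sup_{G,\ x\text{ feasible}}\ \frac{h(G,x)}{\#\{\text{nontrivial triangles of }(G,x)\}}$$
*within additive error $\varepsilon$.*

The guarantees of actual rounding algorithms can be equally inaccessible. A *table-driven* algorithm samples, in each iteration, one triangle with weights given by tables. The sample decides whether it performs a pivot step of [ACN08] or takes a ball of fixed radius around a random pivot.

**Theorem 1.3.** *Fix $r\ge3$, $K\ge1$ and a rational $\varepsilon>0$. From $M$ one can compute a table-driven algorithm with the following properties. If $M$ does not halt, it rounds every solution of the standard LP at expected cost at most $2.5+\varepsilon$ times its value. If $M$ halts, its expected cost on some $r$-round solution is at least $K$ times the value of that solution.*

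Theorems 1.1 and 1.3 follow from a statement about edge-colorings.

**Theorem 1.4.** *From $M$ and $K$ one can compute a finite color set $\Sigma$, a list of* critical *colored triangles, and nonnegative weights on colored triangles, with the same weight on all degenerate ones, such that the following holds. For a coloring of the edges of a complete graph on $n\ge2$ vertices, let $\mathsf{crit}$ count the critical triangles and let $\omega$ be the total weight.*

- *If $M$ does not halt, then $\mathsf{crit}\le\omega$ for every coloring.*
- *If $M$ halts, there are arbitrarily large colorings with $\mathsf{crit}>K\omega$ and $\mathsf{crit}=\Omega(n^3)$.*

Degenerate triangles contribute only $O(n^2)$, so this is also a statement about limiting densities. Three vertices are necessary, since a linear inequality in edge densities can be checked on monochromatic graphs. The proof uses two ideas.

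- **Computing along walks.** Forbidden triangles cannot force any vertex to exist, and with a large gap, exact counting cannot do so either. We use only the fact that a hypergraph of large average degree has a core, in which a walk can be steered forever. The colors of pairs along this walk simulate a queue machine. A finite core turns out to be possible precisely when the queue stays bounded.
- **Paying for violations.** A table can only charge a finite price for a forbidden triangle. We sample a weighted set of representatives and bound the effect of violations in the $\ell_3$ norm of the weights. The resulting price does not depend on the running time of $M$.

These results do not improve the approximation ratio of the problem. Our tables are built for the reductions, and we leave open the case of tables that come from a single pair of rounding functions as in [CMSY15].

### 1.1 Further Related Work

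Ioannidis and Ramakrishnan [IR95] proved undecidability for inequalities between homomorphism counts. Hatami and Norine [HN11] proved it for linear inequalities between densities, which implies that the semidefinite method of flag algebras [Raz07] is incomplete. See [BRW24] for weighted graphs and [Bag26] for recent results on bag containment and density inequalities. These reductions encode their input in large patterns. We encode it in the colors, and we know of no earlier undecidability result for densities of three-vertex patterns.

Hirsch and Hodkinson [HH01] encode tilings by forbidden colored triangles in their work on relation algebras. There the axioms also guarantee the existence of witnesses, which is unavailable here. Our choice of representatives is the random-order argument for the Caro–Wei bound.

Theorem 1.2 is a reduction from the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [BCLV24, BCV25], and its depth lies in that result. The other theorems do not use it.

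## 2 Preliminaries

Let $y_{uv}=1-x_{uv}$. The LP value of a $+$edge is $x_{uv}$, and that of a $-$edge is $y_{uv}$. The standard LP imposes the triangle inequality on $x$.

### 2.1 Sherali-Adams Solutions

As in [CLN22], an $r$-round solution gives a distribution over the partitions of each set of at most $r$ vertices, consistently under restriction. Here $y_{uv}$ is the probability that $u$ and $v$ are together. These solutions form a convex set.

**Lemma 2.1.** *Any values $y_{uv}\in[0,1/\binom r2]$ extend to an $r$-round solution.*

*Proof.* On a set of at most $r$ vertices, let $\{u,v\}$ be the only non-singleton part with probability $y_{uv}$. With the remaining probability use only singletons. These distributions are consistent. ∎

### 2.2 Queue Machines and Covers

A *queue machine* has finitely many states and a queue of bits, initially empty. An appending state appends a fixed bit and moves to a fixed state. A removing state removes the oldest bit and moves to a state determined by that bit. The machine stops in a halting state or on trying to remove from the empty queue.

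Such machines simulate Turing machines [SS63]. By adding a tape cell at each simulated step, we obtain from $M$ a queue machine that stops if $M$ halts, and whose queue length is unbounded otherwise.

A *cover* of a graph is a graph with a homomorphism onto it that is bijective on every neighborhood. Since free groups are residually finite, every finite graph has finite covers of arbitrarily large girth. We apply this to incidence graphs of hypergraphs. A *walk* in a hypergraph moves at each step to another vertex of a hyperedge, and consecutive steps must use different hyperedges.

## 3 Reduction

Let $\theta=13K$ and $D=\theta^3$. The critical triangles will form a hypergraph of maximum degree $D$. With vertex weights $\mu$, a $D$-regular hypergraph can have total weight $\frac D3\sum\mu_v^3$, where a hyperedge weighs the product of its vertices. A hypergraph without a core has weight only $O(D^{2/3})\sum\mu_v^3$. This is the source of the gap.

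### 3.1 Colors

Fix a 3-partite, 3-uniform, $D$-regular hypergraph $H_0$ whose incidence graph has girth greater than 12. One is obtained as a cover of the hypergraph $\{(i,j,i+j)\}$ on three copies of $\mathbb Z_D$. We call its vertices *names* and its three parts the *sorts* $0,1,2$. Let $d$ be the distance in $H_0$, and let $k$ be the number of pairs of adjacent names. Two names are joined by at most one walk with at most three steps, and such a walk has distinct ends unless it has no steps.

A *block* is a walk in $H_0$ with sort sequence $0,1,0,1$ or $0,1,2,0,1$. Its *bit* is 0 in the first case and 1 in the second. We denote the first two names of a block $b$ by $A(b),B(b)$ and the last two by $A'(b),B'(b)$.

The colors are *twin*, *blank*, and the *named* colors. A named color consists of:

- an unordered pair of distinct names;
- a flag stating whether the edge is *near*;
- optionally, and only if the names have sorts 0 and 1, a *mark*.

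A mark contains a set of states of the queue machine. In addition, it is either *empty* or specifies a *first* and a *last* block.

A *link* is a near edge whose names are adjacent in $H_0$. A link with sorts 0 and 1 must have an empty mark containing the initial state; we omit from $\Sigma$ the colors violating this.

Consider a marked edge with names $A,B$ of sorts $0,1$. A block *continues* its mark if it begins with the last two names of the last block, or with $A,B$ when the mark is empty.

### 3.2 Rules and Weights

A non-degenerate triangle is *illegal* if it violates one of the following rules for some ordering $u,v,z$ of its vertices and some choice of the names and blocks mentioned.

**(R1)** If $uv$ and $uz$ are links, then their pairs of names intersect. If the pairs are equal, then $vz$ is a twin edge.

**(R2)** Let $A,B,C$ be distinct names with $d(A,B)+d(B,C)\le3$. If $uv$ and $vz$ are near, with names $\{A,B\}$ and $\{B,C\}$, then $uz$ is near with names $\{A,C\}$.

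**(R3)** Suppose that $uv$ has names $\{A,B(b)\}$ and a mark that $b$ continues, and that $vz$ is near with names $\{B(b),B'(b)\}$.

- If $uz$ is marked, then its names are $\{A,B'(b)\}$ and its last block is $b$. Its first block is that of $uv$, or $b$ if the mark of $uv$ is empty.
- If the mark of $uv$ contains a state that appends the bit of $b$, then $uz$ has a mark containing the next state.

**(R4)** Suppose that $uv$ is marked with first block $b$ and has $A(b)$ among its names, and that $uz$ is near with names $\{A(b),A'(b)\}$. Then $zv$ is marked. For every removing state in the mark of $uv$, the mark of $zv$ contains the state reached by removing the bit of $b$.

A triangle is *critical* if it consists of three links whose pairs of names are the three pairs of one hyperedge of $H_0$. Let $\mathsf{tw}$ count the triangles with at least two twin edges, and let $\mathsf{ill}$ count the illegal triangles. The total weight is
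$$\omega=12\theta^2\,\mathsf{tw}+11000\,k^6\,\mathsf{ill}+24\theta^2\binom n2. \tag{1}$$

## 4 Analysis

### 4.1 Setup and Legal Colorings

A coloring is *legal* if it has no illegal triangle. The next two lemmas are proved in Section 5.

**Lemma 4.1.** *Suppose $M$ does not halt. In a legal coloring without twin edges, every vertex lies in at most $D$ critical triangles. Moreover, each critical triangle can be assigned to one of its vertices so that no vertex receives more than three.*

**Lemma 4.2.** *Suppose $M$ halts. There is a finite cover $H$ of $H_0$ with the following property for every $s$. After replacing each vertex of $H$ by $s$ copies, there is a legal coloring in which*

- *the twin edges are the pairs of copies of the same vertex, and*
- *the links are the pairs of copies of adjacent vertices, and they carry the names of their ends.*

In Sections 4.2 and 4.3 we assume that $M$ does not halt.

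### 4.2 Handling Illegal Triangles

Consider a coloring without twin edges, with vertex weights $\mu_v>0$. The *mass* of a triangle is the product of its three weights. Let $W=\sum_v\mu_v^3$, and let $I$ be the total mass of the illegal triangles.

**Lemma 4.3.** *The critical triangles have total mass at most $2\theta^2W+396k^6I$.*

*Proof.* Choose a lightest vertex from each illegal triangle, and let $Z$ be the set of chosen vertices. Then $\sum_{v\in Z}\mu_v^3\le I$, and the coloring outside $Z$ is legal.

Apply Lemma 4.1 outside $Z$. For a triangle $\{u,v,z\}$ assigned to $u$, the AM-GM inequality gives
$$3\mu_u\mu_v\mu_z\le\theta^2\mu_u^3+\mu_v^3/\theta+\mu_z^3/\theta .$$
So the critical triangles avoiding $Z$ have mass at most $\frac13(3\theta^2+D/\theta)W=\frac43\theta^2W$.

For the others, fix a pair $\kappa$ of adjacent names. Let $N(v)$ be the set of vertices joined to $v$ by a link with names $\kappa$. By (R1), any two members of $N(v)$ form an illegal triangle with $v$. Hence, with $J=6I$,
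$$\sum_v\mu_v\sum_{u,z\in N(v),\ u\ne z}\mu_u\mu_z\le J.$$
Put
$$X_\kappa=\sum_{v\in Z}\mu_v\,\mu(N(v))^2,\qquad Y=\sum_u\mu_u\,\mu(N(u)\cap Z)^2.$$
Expanding the squares and applying Cauchy–Schwarz to the diagonal terms gives
$$X_\kappa\le J+\sum_u\mu_u^2\,\mu(N(u)\cap Z)\le J+\sqrt{WY},$$
$$Y\le J+\sum_{v\in Z}\mu_v^2\,\mu(N(v))\le J+\sqrt{JX_\kappa}.$$
If $X_\kappa>2J$, these imply $X_\kappa^2\le4WY\le8W\sqrt{JX_\kappa}$. Thus in all cases $X_\kappa\le2J+4W^{2/3}J^{1/3}$.

The critical triangles at $v$ have mass at most $\mu_v$ times the square of the total weight linked to $v$. By Cauchy–Schwarz over the $k$ pairs $\kappa$, those meeting $Z$ have mass at most
$$k\sum_\kappa X_\kappa\le2k^2J+W^{2/3}(64k^6J)^{1/3}\le W+66k^6J.$$
Adding the two bounds proves the lemma. ∎

### 4.3 Incorporating Twin Edges

**Lemma 4.4.** *Every coloring satisfies $\mathsf{crit}\le\omega$.*

*Proof.* Let $t_v$ be the number of twin edges at $v$, and set $\mu_v=t_v+1$. Give the vertices independent uniform ranks $\rho_v\in[0,1]$. Select $v$ if its rank is smaller than the ranks of all its twin neighbors. This has probability $1/\mu_v$, and no twin edge joins two selected vertices.

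Let $T$ be a triple spanning no twin edge, and condition on its ranks. All of $T$ is selected exactly when every outside vertex has larger rank than each of its twin neighbors in $T$. For an outside vertex whose twin neighbors in $T$ form a nonempty set $S$, this has probability $1-\max_{v\in S}\rho_v$. That number lies between $\prod_{v\in S}(1-\rho_v)$ and $\prod_{v\in S}(1-\rho_v)^{1/3}$. Multiplying over the outside vertices and integrating gives
$$\prod_{v\in T}\frac1{\mu_v}\ \le\ \Pr[T\text{ is selected}]\ \le\ \prod_{v\in T}\frac1{t_v/3+1}\ \le\ 27\prod_{v\in T}\frac1{\mu_v}.$$

Apply Lemma 4.3 to the selected vertices and take expectations. Critical triangles have no twin edges, so their expected mass is at least $\mathsf{crit}$. We also have $\mathbb E[I]\le27\,\mathsf{ill}$ and
$$\mathbb E[W]=\sum_v\mu_v^2=\sum_v\Big(2\binom{t_v}2+3t_v+1\Big)\le6\,\mathsf{tw}+3n^2.$$
Since $396\cdot27<11000$ and $n^2\le4\binom n2$, the lemma follows from (1). ∎

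### 4.4 Finishing Off

*Proof of Theorem 1.4.* The first item is Lemma 4.4. If $M$ halts, take the coloring of Lemma 4.2, where $H$ has $m$ vertices and $s\ge6m$. Then $\mathsf{crit}\ge\theta^3ms^3/3$, while
$$\omega\le2\theta^2ms^3+12\theta^2m^2s^2\le4\theta^2ms^3.$$
The ratio is at least $\theta/12>K$. ∎

*Proof of Theorem 1.1.* Identify $\Sigma$ with the residues modulo $|\Sigma|$, and let $L=24(|\Sigma|+1)\binom r2$. Give an edge of distance $x$ the color $\lfloor Lx\rfloor\bmod|\Sigma|$. The capacity of a triangle is its weight in (1), plus 1 if it is bad but not critical. If $M$ does not halt, $\mathsf{crit}\le\omega$ implies $\mathsf{bad}\le\mathsf{cap}$.

Suppose $M$ halts. Take the coloring used above, and let $V_i$ be its vertices of sort $i$. Let $y^0$ be the average of the two clusterings $\{V_0\cup V_1,V_2\}$ and $\{V_0\cup V_2,V_1\}$. By Lemma 2.1,
$$y=\tfrac{23}{24}y^0+\tfrac1{24}y'$$
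comes from an $r$-round solution for any $y'$ with entries in $[0,1/\binom r2]$. Each distance ranges independently over an interval of length $(|\Sigma|+1)/L$, so we can give every edge its prescribed color.

Distances between $V_0$ and $V_1\cup V_2$ lie in $[23/48,25/48]$. Those between $V_1$ and $V_2$ are at least $23/24$, and those within a sort are at most $1/24$.

Give the sign $+$ to the links meeting $V_0$ and to the non-links between $V_1$ and $V_2$. Give the sign $-$ to all other edges. A triangle is now bad exactly when it consists of three links. By the girth of $H$, these are exactly the critical triangles. Hence $\mathsf{bad}=\mathsf{crit}>K\omega=K\cdot\mathsf{cap}$. ∎

## 5 Details of the Simulation

### 5.1 Unbounded Queues

*Proof of Lemma 4.1.* By (R1) and the absence of twin edges, the links at a vertex $v$ have distinct, pairwise intersecting pairs of names. If $v$ is in at least four critical triangles, it has at least four links. Their pairs then have a unique common name $\nu(v)$. Distinct critical triangles at $v$ correspond to distinct hyperedges of $H_0$ containing $\nu(v)$. This proves the degree bound.

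While some vertex lies in one, two or three unassigned critical triangles, assign them to it. Suppose that unassigned triangles remain, and call them the *core*. Every vertex of the core lies in at least four core triangles, and so has a name $\nu(v)$. Each edge of a core triangle carries the names of its ends, and each core triangle has one vertex of each sort.

A walk in the core can therefore always be continued to either of the other two sorts. Its names form a walk in $H_0$.

Let $\ell_1,\ell_2,\dots$ be the bits appended during the run of the queue machine. Choose an infinite walk in the core as follows. Start with $u_0,v_0$ of sorts $0,1$. For $i=1,2,\dots$, visit a vertex of sort 2 if $\ell_i=1$, and then in either case visit vertices $u_i,v_i$ of sorts $0,1$. The names from $u_{i-1}$ to $v_i$ form a block $b_i$ with bit $\ell_i$. By (R2), the edges $u_{i-1}u_i$ and $v_{i-1}v_i$ are near and carry the names of their ends.

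For $i\le j$, call $(i,j)$ *correct* if $u_iv_j$ carries the names of its ends and has a mark of the following form: empty if $i=j$, and with first block $b_{i+1}$ and last block $b_j$ otherwise. Every pair $(i,i)$ is correct.

**Claim.** *Suppose the machine is in state $q$ after removing $i$ bits and appending $j$ bits. Then every $(i',j')$ with $i\le i'\le j'\le j$ is correct, and the mark of $u_iv_j$ contains $q$.*

We use induction on time. Initially the claim holds because $u_0v_0$ is a link. A removal preserves it by (R4) applied to $u_i,v_j,u_{i+1}$.

For an appending step, (R3) applied to $u_i,v_j,v_{j+1}$ shows that $(i,j+1)$ is correct and carries the next state. Now suppose that $(a,j+1)$ is correct for some $a$ with $i\le a<j$. By (R4), the edge $u_{a+1}v_{j+1}$ is marked. Since $(a+1,j)$ is correct, the first part of (R3) shows that $(a+1,j+1)$ is correct. Induction on $a$ completes the proof of the claim.

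At some time the queue length $j-i$ exceeds the number of vertices. Then $u_a=u_c$ for some $i\le a<c\le j$. By the claim, the mark of the edge $u_av_c=u_cv_c$ is both nonempty and empty. So there is no core. ∎

### 5.2 Bounded Queues

*Proof of Lemma 4.2.* Let $N$ bound the queue length. Take a cover $H$ of $H_0$ in which any two vertices are joined by at most one walk with at most $3N+4$ steps. The name of a vertex is its image in $H_0$.

A *segment of length $m\ge0$* is a walk in $H$ whose sort sequence is $0,1$ followed by $m$ pieces, each equal to $0,1$ or $2,0,1$. Its names split into $m$ blocks, with consecutive blocks overlapping in two names. The bits of these blocks form its *word*.

Color a pair of distinct vertices of $H$ blank if their names agree. Otherwise give it the two names, and call it near if its distance in $H$ is at most 3. Mark it if it is joined by a segment of length at most $N$. This segment is unique. The mark records its first and last blocks, and is empty if its length is 0. It contains the state $q$ if, at some time of the run, the machine is in state $q$ with the word of the segment in its queue.

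The links are exactly the adjacent pairs, and those with sorts 0 and 1 have the required mark. Copies inherit these colors, and copies of the same vertex are twins.

Rule (R1) holds because a vertex of $H$ has at most one neighbor with any given name. In the premise of each other rule, the two pairs of names share exactly one name. So the three vertices have the names that the rule suggests. Rule (R2) follows because the distance of a near pair equals the distance of its names.

For the remaining rules, note that a vertex of $H$ is near at most one vertex with any given name, since short walks in $H_0$ are unique.

In (R3), it follows that $z$ is the end of the segment obtained by extending the segment of $uv$ along $b$. This extension has at most $3N+4$ steps, so it is the only segment that can give $uz$ a mark. This proves the first part. If a state in the mark of $uv$ appends the bit of $b$, the extended word is the next queue content. It has length at most $N$, which proves the second part.

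In (R4), $z$ is the second vertex of sort 0 on the segment of $uv$. The rest of that segment joins $z$ to $v$, and its word is obtained by removing the first bit. So $zv$ has the required mark. ∎

## 6 Rounding Algorithms

We prove Theorem 1.3. Let $\delta=\min\{1/(4K),1/r^2\}$ and $\beta=\varepsilon\delta^2/3$. Apply Theorem 1.4 with gap $\lceil1/\beta\rceil$. Split $[\delta,2\delta]$ into $|\Sigma|$ intervals, and color $uv$ by the interval containing $y_{uv}$. Edges with $y_{uv}\notin[\delta,2\delta]$ are blank.

While at least two vertices remain, the algorithm chooses a uniform pivot $p$ and, independently, one of two steps.

- With probability $\pi=\beta\,\mathsf{crit}/(\beta\,\mathsf{crit}+\omega)$, evaluated on the remaining vertices, it takes the *ball* $\{p\}\cup\{v:y_{pv}\ge\delta\}$.
- Otherwise it adds each $v$ to the cluster of $p$ independently with probability $y_{pv}$.

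The choice between the steps amounts to sampling one weighted triangle.

For a triangle $T$, let $\mathsf{lp}(T)$ be the expected LP value that the second step removes from the edge opposite the pivot, summed over the pivots in $T$. For a degenerate triangle we use its only edge. Define $\mathsf{ball}(T)$ in the same way from the cost of the first step.

**Lemma 6.1.** *Every triangle satisfies $\mathsf{ball}(T)\le3\delta^{-2}\,\mathsf{lp}(T)$.*

*Proof.* Call an edge *close* if $y\ge\delta$. Call it *wrong* if it is a close $-$edge or a $+$edge that is not close. A wrong edge has LP value at least $\delta$. It suffices to show that $\mathsf{lp}(T)\ge\delta^2$ whenever $\mathsf{ball}(T)>0$. For degenerate $T$ this holds because its edge is wrong.

Suppose the ball at $p$ violates $uv$. Then $pu$ or $pv$ is close, so the second step at $p$ removes $uv$ with probability at least $\delta$. If $uv$ is wrong, we are done.

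Otherwise $T$ has exactly two close edges. Every edge is then removed with probability at least $\delta$ when the opposite vertex is the pivot. The three LP values sum to at least $\delta$: either some edge is wrong, or $T$ has signs $++-$ and the triangle inequality makes the sum at least 1. ∎

Let $R$ be the expected LP value removed by the second step in the current iteration. By the analysis of [ACN08] (see also [CMSY15]), the expected cost of that step is at most $2.5R$.

If $M$ does not halt, then $\pi\le\beta(1-\pi)$. By Lemma 6.1, the iteration has expected cost at most
$$2.5(1-\pi)R+3\delta^{-2}\pi R\le(2.5+\varepsilon)(1-\pi)R.$$
It removes at least $(1-\pi)R$ of LP value in expectation. Summing over the iterations gives the first assertion.

If $M$ halts, use Lemma 2.1 to realize a coloring with $\beta\,\mathsf{crit}>\omega$, with all signs $-$ and all $y_{uv}\in[\delta,2\delta]$. Its value is at most $2\delta\binom n2$. With probability above $1/2$, the first iteration takes the ball, which contains every vertex and costs $\binom n2$. The ratio is at least $1/(4\delta)\ge K$. ∎

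## 7 Distributions of Nontrivial Triangles

We prove Theorem 1.2. Let $\mathcal W$ be a finite nonempty set of nontrivial elements of a finitely generated free group, and let $\varphi:2^{\mathcal W}\to[0,1]\cap\mathbb Q$. The *value* of an action on a finite nonempty set $X$ is the average over $v\in X$ of $\varphi(\{w\in\mathcal W:w\text{ fixes }v\})$. Let $\mathsf{sof}(\varphi)$ be the supremum of these values.

**Theorem 7.1** ([BCLV24, BCV25]). *No algorithm, given the generators, $\mathcal W$, $\varphi$ and $\eta>0$, computes $\mathsf{sof}(\varphi)$ within additive error $\eta$.*

### 7.1 Actions as Covers

We build a graph $\Gamma$ with some *required* triangles. Start with an edge $ao$. For each generator add an oriented triangle through $o$ on two new vertices; these triangles are not required. Each $w\in\mathcal W$ traces a closed path $o=u_0,\dots,u_\ell=o$ around them. Let $L$ be the largest such length.

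For each $w$, add new vertices $c_0,\dots,c_\ell$. Join $c_0$ to both vertices of the path $a,o$. Join $c_{i+1}$ to all vertices of the path $a,c_i,u_i,u_{i+1}$. Each triangle formed by a new vertex and an edge of its path is required. The *test triangle* of $w$ is $\{a,o,c_\ell\}$.

Finally, extend every edge constructed so far to a 5-clique with three new vertices, and require all triangles of this clique. Now $\Gamma$ has minimum degree at least 4, and every edge lies in a required triangle. In this section $k$ denotes its number of edges.

Call a cover of $\Gamma$ *good* if required triangles lift to triangles. Following the generator triangles defines an action on the vertices above $o$. Every finite action arises from a good cover: lift the generator triangles according to the action, and attach one copy of each later addition to each lift of its path or edge.

In a good cover, fix a lift $\tilde a\tilde o$ of $ao$. Let $\tilde u_0,\dots,\tilde u_\ell$ be the lift of the path of $w$ starting at $\tilde o$, and let $\tilde c_i$ be the neighbor of $\tilde a$ above $c_i$. The required triangles show inductively that $\tilde c_i$ is adjacent to $\tilde u_i$. Therefore
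$$w\text{ fixes }\tilde o\iff\tilde c_\ell\text{ is adjacent to }\tilde o. \tag{2}$$
This argument uses only vertices within distance $L$ of $\tilde o$.

### 7.2 The Table

An edge of an instance will be either uncolored or colored by an edge of $\Gamma$. An edge with color $ao$ also has a *label* $\lambda\subseteq\mathcal W$. Number the resulting colored possibilities $1,\dots,q$. Possibility $i$ corresponds to $y\in(\frac{i-1}{2kq},\frac i{2kq}]$, and all other values of $y$ are uncolored.

Call a triangle *faulty* if it has two colored edges for which one of the following holds.

1. Their colors are equal or disjoint edges of $\Gamma$.
2. Their colors are two sides of a required triangle, and the third edge is not colored by its third side.
3. Their colors are $ao$, with label $\lambda$, and the side $ac_\ell$ of the test triangle of $w$; and exactly one of the statements "$w\in\lambda$" and "the third edge has color $oc_\ell$" is true.

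Let $d_v$ be the number of colored edges at $v$, and let $f_v$ be the number of faulty triangles containing $v$. Define
$$P_v=d_v+5k^2f_v-\sum\frac2{\deg_\Gamma(A)-1},\qquad P=\sum_vP_v .$$
The sum in $P_v$ runs over unordered pairs of edges at $v$ whose colors share exactly one vertex $A$ of $\Gamma$. Call $v$ *regular with name $A$* if $f_v=0$ and its colors are exactly the edges of $\Gamma$ at $A$.

**Lemma 7.2.** *If $v$ is regular, then $P_v=0$. Otherwise $P_v\ge d_v/k$.*

*Proof.* Suppose $f_v=0$, so that the colors at $v$ are distinct and pairwise intersecting. If they form a triangle, then $P_v\ge3-2=1$. If they share a vertex of degree $m$, then $P_v=d_v(m-d_v)/(m-1)$. This is 0 for $d_v\in\{0,m\}$ and at least 1 otherwise. In both cases $d_v\le k$.

Suppose $f_v\ge1$, and let $n_e$ count the edges of color $e$ at $v$. Then $\sum_e\binom{n_e}2\le f_v$. Hence $d_v^2\le k\sum_en_e^2\le k(k+4f_v)\le5k^2f_v$, and so $P_v\ge d_v$. ∎

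For rational $t\in[0,1]$, let
$$h_t=\sum_{e\text{ of color }ao}\big(\varphi(\lambda_e)-t\big)-3k^{L+1}P.$$
This is the sum of a table that vanishes on trivial triangles.

**Lemma 7.3.** *If $\mathsf{sof}(\varphi)\le t$, then $h_t(G,x)\le0$ for all $G$ and $x$.*

*Proof.* Let a colored edge $uv$ with color $AB$ join regular vertices, with $v$ named $A$. Take a required triangle $ABC$. By condition 2, $u$ has an edge of color $BC$, so $u$ is named $B$. Thus the colored edges behave like a good cover on the regular vertices.

Let $X$ be the set of regular vertices named $o$. Following a generator triangle through regular vertices gives a partial injection on $X$. Extend these maps to permutations, obtaining an action.

Call $v\in X$ *safe* if every vertex within distance $L$ of it in the colored graph is regular. By (2) and condition 3, the label on the $ao$ edge of a safe vertex is the set of words of $\mathcal W$ fixing it.

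By Lemma 7.2, the irregular vertices have total degree at most $kP$. Regular vertices have degree at most $k$, so at most $k^{L+1}P$ vertices of $X$ are unsafe. Also, at most $kP$ edges of color $ao$ have no end in $X$. The first sum in $h_t$ is therefore at most
$$|X|(\mathsf{sof}(\varphi)-t)+2k^{L+1}P+kP\le3k^{L+1}P. \qquad∎$$

*Proof of Theorem 1.2.* Suppose $\mathsf{sof}(\varphi)>t+\eta$. Take a good cover for an action on a set $X$ with value at least $t+\eta$, and give it the true labels. By (2) there are no faulty triangles, and every vertex is regular. Hence $h_t\ge\eta|X|$.

Give all pairs the sign $-$. Set $y=i/(2kq)$ on edges with possibility $i$, and $y=0$ on all other pairs. There are at most $2k^2|X|$ nontrivial triangles.

This solution is a convex combination of clusterings. Indeed, the cover has maximum degree at most $k$, so its edges split into $2k$ matchings. Choose one uniformly, and make each of its edges $uv$ a cluster with probability $2ky_{uv}\le1$.

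The supremum in Theorem 1.2 is thus at least $\eta/(2k^2)$ if $\mathsf{sof}(\varphi)>t+\eta$. By Lemma 7.3, it is at most 0 if $\mathsf{sof}(\varphi)\le t$. Computing it within $\eta/(5k^2)$ for $t=0,\eta,2\eta,\dots$ would determine $\mathsf{sof}(\varphi)$ within $2\eta$, contradicting Theorem 7.1. ∎
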